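# A MONOTONE MULTIGRID METHOD OF ALMOST LINEAR COST FOR UNIFORMLY ELLIPTIC BELLMAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

## §0. Introduction

Zou [1] proved that a damped full approximation scheme, applied to a continuous M-function, produces lower and upper solutions that converge monotonically. His theorem gives no rate and no bound on the work. We obtain both for a class of fully nonlinear M-functions: uniformly elliptic difference schemes of Bellman type (convex or concave) with a bounded stencil, on a cubic grid in any fixed dimension $d$. Bounded lower-order coefficients and an isotone Lipschitz term of order zero are allowed.

Our cycle has the same monotonicity properties as Zou's. From any initial enclosure it halves the width of the enclosure in the maximum norm, and on a grid of $N$ points its expected cost is
$$N\exp\big(C\sqrt{\log N\log\log N}\big)=N^{1+o(1)}$$
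real operations and pointwise evaluations. The coefficients may change arbitrarily from point to point, and the ellipticity ratio may be any fixed number.

Voller [2] refined Zou's method by componentwise damping. Multigrid methods for Bellman equations go back to Hoppe [3]; see also [4]. To our knowledge no global bound of almost linear order has been proved for this class. The Hilbert space theory of [5] needs the Cordes condition, which restricts the ellipticity ratio when $d\ge3$. The nearly linear algorithm of [6] needs a symmetric linear principal part. Without such structure, relaxation costs $O(N^{1+2/d})$ per halving. For finitely many controls, interior point methods [7] use about $\sqrt N$ global linear solves.

Our main step is a two-grid theorem. If the grid is divided into cells, a polylogarithmic number of nonlinear solves per cell suffices on average. The closest earlier result is that of Dong, Jiang, Lee, Padmanabhan and Ye [8] on sums of convex functions of few variables, and we borrow their idea of charging oracle calls to a barrier potential. Their theorem does not apply here, because a local problem has a reduced set of variables only while the controls are frozen, and this set changes with the controls. We show that the changes can be charged to the same potential.

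The cycle differs from Zou's. Its constants are very large and we make no claim about practical speed. Nonconvex (Isaacs) principal parts are not covered.

## §1. Problem and Algorithm

Fix integers $d,r\ge1$ and numbers $\lambda,b>0$. The letters $C,c$ denote positive constants depending only on these four. Distances and $\|\cdot\|$ refer to the maximum norm. Put $\Omega_n=\{1,\dots,n\}^d$, $N=n^d$ and $E=\{-r,\dots,r\}^d$. Let $\mathcal P$ be the polytope of all $p\in\mathbb R^E$ such that
$$p\ge0,\quad p(y)\ge\lambda\ \text{ for the $2d$ unit vectors }y,\quad |p(y)-p(-y)|\le \frac bn,\quad 1-\frac b{n^2}\le\sum_yp(y)\le1 .$$
Consider the system
$$(Lu)(x):=u(x)-F_x\big(u(x+\cdot)\big)+B_x(u(x))=f(x),\quad x\in\Omega_n,\qquad u=0\ \text{outside }\Omega_n, \tag{1}$$
under the following assumptions.

(A1) Each $F_x:\mathbb R^E\to\mathbb R$ is convex, and all its subgradients lie in $\mathcal P$.

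(A2) Each $B_x:\mathbb R\to\mathbb R$ is isotone, with Lipschitz constant at most $b/n^2$.

Nonzero boundary values can be absorbed in $F_x$. If all $F_x$ are concave, replace $u$ by $-u$. We count operations in real arithmetic. An evaluation of $B_x$, or of $F_x$ together with a subgradient, counts as one operation. Throughout, $n$ exceeds a suitable constant $n_0$.

A *stencil field* is a choice of $p_x\in\mathcal P$ at each point. It defines $(Pu)(x)=\sum_yp_x(y)u(x+y)$. By the mean value theorem,
$$F(u)-F(v)=P(u-v),\qquad Lu-Lv=(I-P+\Theta)(u-v) \tag{2}$$
for some stencil field and some diagonal $\Theta$ with entries in $[0,b/n^2]$.

For real $s$ we have $\sum_yp(y)(e^{sy_i}-1)\ge\lambda s^2-C|s|/n$. Hence, for a large constant $\kappa$,
$$\sum_yp(y)\big(e^{\pm\kappa y_i/\rho}-1\big)\ge\rho^{-2},\qquad 0<\rho\le n. \tag{3}$$
Take a box with longest side $\rho$, translated so that $1\le x_1\le\rho$ on it. Let $\phi=\rho^2(2e^{\kappa(1+r)}-e^{\kappa x_1/\rho})$ in the box and $\phi=0$ outside. For every stencil field,
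$$\rho^2\le\phi\le C\rho^2,\qquad \phi-P\phi\ge1\quad\text{in the box}. \tag{4}$$
Thus $(I-P)^{-1}\ge0$ has norm at most $C\rho^2$, and $L$ is a continuous M-function.

In §§1, 2 the box is $\Omega_n$. Let $\mathcal Sw$ be the solution $w'$ of
$$(1+b/n^2)\,w'=F(w')+(b/n^2)\,w-B(w)+f. \tag{5}$$
By (2) and (4), $\mathcal S$ contracts the norm $\|w/\phi\|$ by the factor $b/(b+c)$. Its fixed point is the unique solution $u^*$ of (1).

**Algorithm 1 (monotone cycle).** Let $Lu^k\le f\le Lv^k$ and $e_k=\|v^k-u^k\|>0$.

*Step 1. Smoothing.* Put $\hat u=u^k+(f-Lu^k)/(2+2b)$, and form $\hat v$ from $v^k$ in the same way.

*Step 2. Multigrid correction.* Starting from $w=u^k$, apply $\mathcal S$ to $w$ a total of $\lceil C\log n\rceil$ times. Each time, solve (5) with error at most $e_kn^{-3}$ by the procedure of Lemma 1 below.

*Step 3. Enclosure.* With $\psi=e_k\phi/(4\|\phi\|)$, put
$$u^{k+1}=\max(\hat u,\,w-\psi),\qquad v^{k+1}=\min(\hat v,\,w+\psi).$$

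**Remark 1.** Initial vectors always exist: one may take $\mp\|f-L0\|\,\phi$.

## §2. Convergence of Algorithm 1

Put $K=\lceil\exp\sqrt{\log n\log\log n}\,\rceil$. The following lemma is proved in §§3, 4.

**Lemma 1.** *Assume* (A1). *Let $\Omega\subset\Omega_n$ be a box whose sides differ by a factor of at most $3$. Let $u^*$ solve $u=F(u)$ in $\Omega$ with given exterior values. From $v$ and a number $e\ge\|v-u^*\|$ one can compute $v'$ with $\|v'-u^*\|\le e/2$, in an expected number of at most $|\Omega|K^C$ operations.*

**Theorem 1.** *Assume* (A1), (A2) *and $n\ge n_0$, and let $Lu^0\le f\le Lv^0$. Then Algorithm 1 gives*
$$u^k\le u^{k+1}\le u^*\le v^{k+1}\le v^k,\qquad Lu^k\le f\le Lv^k, \tag{6}$$
$$\|v^{k+1}-u^{k+1}\|\le\tfrac12\|v^k-u^k\|.$$
*If $Lu^0<f<Lv^0$, all inequalities in* (6) *are strict. The expected cost of a cycle is at most $N\exp(C\sqrt{\log N\log\log N})$, where $C=C(d,r,\lambda,b)$.*

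**Remark 2.** Randomness enters only through a linear solver whose output is checked. It affects the running time and not the inequalities.

*Proof.* By (2), Step 1 multiplies the residual by a nonnegative matrix with diagonal entries at least $1/2$. So $\hat u\ge u^k$ and $L\hat u\le f$, and both inequalities are strict if $Lu^k<f$.

After division by $1+b/n^2$, equation (5) satisfies (A1) with constants $\lambda/(1+b)$ and $2b$. Since $\mathcal S$ is a contraction, $\|\mathcal Sw-w\|\le Ce_k$ throughout Step 2. Each solve therefore needs $O(\log n)$ applications of Lemma 1, which gives the cost bound.

At the end of Step 2, $\|w-u^*\|\le Ce_kn^{-3}$, so $\|Lw-f\|<e_k/(4\|\phi\|)$. By (2) and (4),
$$L(w-\psi)<f<L(w+\psi).$$
As $L$ is off-diagonally antitone, the maximum of two (strict) lower solutions is a (strict) lower solution. Upper solutions are treated in the same way, and (6) follows. Finally $v^{k+1}-u^{k+1}\le2\psi\le e_k/2$. ∎

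## §3. The Coarse Grid and the Local Problems

We work in the setting of Lemma 1. After a shift and a scaling, $v=0$, $e=1$ and the exterior values are zero. Replace $F_x(w)$ by $\max\{F_x(w),\max_{p\in\mathcal P}p\cdot w-2\}$. This preserves (A1) and does not change $u^*$.

An *action* at $x$ is a pair $(p,g)\in\mathcal P\times[-2,2]$ such that $p\cdot w+g\le F_x(w)$ for all $w$. The actions at $x$ form a convex set. Every tangent plane of $F_x$ is an action: $g\ge-2$ by the replacement just made, and $g\le2$ by evaluation at $u^*$.

Let $s$ be the shortest side of $\Omega$ and $H=\lfloor s/K\rfloor$. If $H$ is below a large constant, then $CK^2$ sweeps $u\mapsto F(u)$ prove Lemma 1, by (4). Assume therefore that $H$ is large.

Divide $\Omega$ into a product array of *cells* $G_j$, with sides in $[H,2H]$ and central grid points $x_j$. Two cells are *adjacent* if their multi-indices satisfy $|i-j|=1$. A cell is *inner* if it does not touch the boundary of $\Omega$. There are $M\le CK^d$ inner cells, and every cell is adjacent to one of them.

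The *patch* $D_j$ consists of the points of $\Omega$ within distance $H/4$ of $G_j$. Its sides lie in $[H,3H]$. Let $\Omega^\circ$ be the set of points at distance at least $H/2$ from the complement of $\Omega$. For inner $j$ we have $D_j+E\subset\Omega^\circ$.

Given $u$ on $\Omega$, solve $w=F(w)$ in $D_j$ with exterior values $u$, and put $Tu=w$ on $G_j$. A *strategy* $\pi=(\pi_j)$ chooses, separately for each $j$, an action at every point of $D_j$. Using these actions in place of $F$ gives an affine map
$$T^\pi u=R^\pi u+T^\pi0 .$$
For $x\in G_j$, the row $R^\pi(x,\cdot)$ is the exit distribution from $D_j$, restricted to $\Omega$, of the walk with transition probabilities $p$. The walk is killed with the remaining probability. A matrix $R$ is defined in the same way by any stencil fields on the patches. From (2) and (4),
$$Tu^*=u^*,\qquad Tu=\max_\pi T^\pi u,\qquad Tu-Tv=R(u-v)\ \text{for some }R,\qquad R\phi\le\phi-1. \tag{7}$$

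We use two published results. Call $\psi$ *harmonic* where $\psi=P\psi$ for a stencil field, and let $Q(x,\rho)$ be the cube with centre $x$ and radius $\rho$.

* Kuo and Trudinger [9]. If $\psi$ is harmonic in $Q(x,2\rho)$ and $1\le\rho\le n$, then for $x'\in Q(x,\rho)$
$$|\psi(x)-\psi(x')|\le C(\|x-x'\|/\rho)^c\max_{Q(x,2\rho+r)}|\psi| .$$
If also $\psi\ge0$, then $\max\psi\le C\min\psi$ on $Q(x,\rho)$.
* Cohen et al. [10, Theorem 4.1]. Consider a row or column diagonally dominant system with $m$ nonzero entries. With high probability it can be solved to relative residual $\epsilon$ in $m\exp(O(\sqrt{\log m\log\log m}))$ operations, times a factor polylogarithmic in $1/\epsilon$ and in the condition numbers of the matrix and of its diagonal.

*High accuracy* will mean error $n^{-C'}$ for any prescribed constant $C'$. A computation is *cheap* if its expected cost is at most $|\Omega|K^C$. We check the residual of each linear solve and repeat it if necessary. Then $R^\pi$, $(I-R^\pi)^{-1}$ and their transposes can be applied cheaply, to high accuracy, to vectors of norm at most $n^C$. For $(I-R^\pi)^{-1}$, take the values on all patches as unknowns. This gives a sparse diagonally dominant system whose inverse has norm at most $Cn^2$, by (4).

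A *patch solve* computes the nonlinear solution on one patch to high accuracy, for data of norm at most $n^C$. It takes $O(\log n)$ recursive applications of Lemma 1. By (4), the tangent planes at the computed solution form a strategy that is optimal to high accuracy.

**Lemma 2.** *There is a constant $C_0\ge1$ such that, for all stencil fields:*

(a) *If $\psi\ge0$ is harmonic in $D_j$ and vanishes outside $\Omega$, then $\max_{G_j}\psi\le C_0\min_{G_j\cap\Omega^\circ}\psi$ and $\max_{D_j}\psi\le n^C\psi(x_j)$.*

(b) *Let $x\in G_j$. If $j$ is inner, then $R(x,G_i)\ge1/C_0$ for each adjacent $i$. Otherwise $R(x,\Omega)\le1-1/C_0$.*

*Proof.* Let $x$ lie in a box $D$, at distance $t$ from its complement, and let $r\le\rho\le n$. We first show:

(∗) With probability at least $1-Ct/\rho$, the walk from $x$ leaves $D$ alive without having left $Q(x,\rho)$.

We may assume $t\le\rho$. Let $t(z)$ be the signed height above the exterior coordinate hyperplane nearest to $x$, and put
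$$\varphi(z)=|z-x|_2^2/\rho^2+C'\big(1-e^{-\kappa(t(z)+r)/\rho}\big).$$
On $D+E$ this function is nonnegative, and it is at least $1$ outside $Q(x,\rho)$. For large $C'$, (3) gives $\varphi-P\varphi\ge b/n^2$ in $D\cap Q(x,\rho)$. By comparison, the probability of failure is at most $\varphi(x)\le Ct/\rho$.

Next, chains of Harnack inequalities give a constant $\beta$ such that
$$c(t/H)^\beta\psi(x_j)\le\psi(x)\le C(H/t)^\beta\psi(x_j) \tag{8}$$
for every $\psi\ge0$ harmonic in $D_j$. Here $t$ is the distance from $x$ to the complement of $D_j$.

(a) The second bound follows from (8). For the first we use the usual Carleson argument (cf. [11]). Let $\rho(x)$ be the distance to the complement of the $H/4$-neighbourhood of $G_j$ in $\mathbb Z^d$. Let $x$ maximize $\psi\rho^\beta$ on $D_j$, and assume $\psi(x)>0$.

If $x$ is within $\vartheta\rho(x)$ of the complement of $\Omega$, then (∗) with radius $\rho(x)/4$ gives $\psi(x)\le C\vartheta2^\beta\psi(x)$. This is impossible for a small constant $\vartheta$. So (8) gives $\psi(x)\rho(x)^\beta\le CH^\beta\psi(x_j)$. As $\rho\ge H/4$ on $G_j$, we obtain $\psi\le C\psi(x_j)$ there. Now apply the lower bound in (8).

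(b) For inner $j$, choose $x'\in D_j$ at distance about $\vartheta H$ from the complement of $D_j$, with $Q(x',H/8)\subset G_i$. By (∗), the walk from $x'$ exits into $G_i$ with probability at least $1/2$. Then (8) gives the claim.

For the other cells, consider the probability of exiting $D_j$ at a point outside $\Omega$. By (∗) it is at least $1/2$ at points of $G_j$ within $2\vartheta H$ of the complement of $\Omega$. By (8) it is at least $c$ on the rest of $G_j$. ∎

Let $u\le v$, let $j$ be inner and $i$ adjacent to $j$, and let $\omega=R(x_j,\cdot)$ for any stencil fields. Lemma 2 and (7) give
$$\max_{G_i}(Tv-Tu)\le C_0^2\,\langle\omega,Tv-Tu\rangle. \tag{9}$$

The next lemma combines the iteration used in [12] with determining nodes [13].

**Lemma 3.** *Given $\pi_j$ and a constant $C'$, one can cheaply compute $O(\log^dn)$ pairs of vectors $v_a,\psi_a$, with entries bounded by $2$, such that for all $u$*
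$$\Big|R^\pi u-\sum_a\langle v_a,u\rangle\psi_a\Big|\le n^{-C'}\|u\|\quad\text{on }G_j .$$

*Proof.* Let $q=\lceil C\log n\rceil$ and $\rho=H/(8q)$. Choose $O(q^d)$ nodes in $D_j$ so that every point of $D_j$ is within $c\rho$ of a node. If $\rho$ is below a large constant, take all points as nodes; then (10) below is trivial.

Let $\psi$ be the harmonic extension of $u$ into $D_j$, and let $\Psi u$ be its vector of nodal values. Let $A_l$ be the maximum of $|\psi|$ within distance $2l\rho$ of $G_j$. Use (∗) at points within $\vartheta\rho$ of the complement of $\Omega$, and the Hölder estimate at the others. This gives $A_l\le\frac12A_{l+1}+\|\Psi u\|$ for $l<q$. Hence
$$A_0\le2^{-q}\|u\|+2\|\Psi u\|. \tag{10}$$
Compute the rows of $\Psi$ to high accuracy, and let the $v_a$ be an orthonormal basis of the span of the computed rows. Compute $\psi_a\approx R^\pi v_a$ on $G_j$, and apply (10) to $u-\sum\langle v_a,u\rangle v_a$. ∎

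Measures on $\Omega$ are written as row vectors, and $|\xi|$ is the total mass. The following averaging is due in its exact form to Derman and Strauch [14].

**Lemma 4.** *Let $\xi_0,\xi_1,\dots$ be at most $K^C$ nonnegative measures on $G_i$, of mass at most $n^C$ and known to high accuracy. Let $\pi^0,\pi^1,\dots$ be strategies. Given $C'$, one can cheaply compute a strategy $\pi$ on $D_i$ such that*
$$\Big|\sum_a\langle\xi_a,T^\pi u-T^{\pi^a}u\rangle\Big|\le n^{-C'}(1+\|u\|)\quad\text{for all }u.$$
*If $i$ is inner and $|\xi_0|\ge\frac12\max(1,\sum_a|\xi_a|)$, then also $R^{\pi^0}(x_i,\cdot)\le3C_0^2R^\pi(x_i,\cdot)$.*

*Proof.* Let $P_a$ be the transition matrix of $\pi^a$ within $D_i$. Add a tiny uniform source to $\xi_a$ and solve the adjoint equation to still higher accuracy. This gives $\varrho_a$ such that $\tilde\xi_a:=\varrho_a(I-P_a)>\xi_a$, with $|\tilde\xi_a-\xi_a|$ below any prescribed power of $1/n$. In particular $\varrho_a>0$.

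Let $w_a$ solve the linear patch problem for $\pi^a$ with exterior values $u$. Then
$$\langle\tilde\xi_a,w_a\rangle=\sum_{x\in D_i}\varrho_a(x)\Big(g^a_x+\sum_{x+y\notin D_i}p^a_x(y)u(x+y)\Big).$$
Define $\pi$ at $x$ as the average of the actions, with weights proportional to $\varrho_a(x)$. Then $\sum\varrho_a$ solves the adjoint equation of $\pi$ with source $\sum\tilde\xi_a$. So the patch solution $w$ for $\pi$ satisfies $\sum_a\langle\tilde\xi_a,w-w_a\rangle=0$. This gives the first claim.

The coefficient of $u(y)$ in this identity, together with Lemma 2(a), gives
$$C_0^{-1}|\xi_0|\,R^{\pi^0}(x_i,y)\le\Big(C_0\sum_a|\xi_a|+\tfrac12\Big)R^\pi(x_i,y),$$
which implies the second. ∎

## §4. Algorithm and Convergence in the Case of Two Grids

The coarse unknown is a vector $\sigma\in\mathbb R^M$. We regard it as the function equal to $\sigma_j$ on each inner cell $G_j$ and to zero elsewhere. From now on $j$ denotes an inner cell. Put
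$$T_\sigma u=Tu+\sigma,\qquad T^\pi_\sigma u=T^\pi u+\sigma,\qquad \nu=\sum_j\delta_{x_j}.$$
The algorithm keeps a *base strategy* $\pi$. Let $u_\sigma$ be the fixed point of $T_\sigma^\pi$. It is affine in $\sigma$, and $\|u_\sigma\|\le Cn^2(1+\|\sigma\|)$ by (4). We look for a small $\sigma>0$ that outweighs what can be gained by deviating from $\pi$ for two steps.

**Detours.** Each $j$ stores a number $\bar m_j\ge1$ and a measure $\omega_j$, which is $R^\pi(x_j,\cdot)$ for the present or an earlier base strategy. Put
$$\alpha_j=\omega_j+\delta_{x_j}/\bar m_j,\qquad \Gamma_j(\sigma)=\langle\alpha_j,T_\sigma^2u_\sigma-u_\sigma\rangle .$$
A *detour* $o$ at $j$ is a pair of strategies $\pi',\pi''$ on the patches $D_i$ with $|i-j|\le2$. Put $\alpha_o=\alpha_j$, $\alpha_o'=\alpha_oR^{\pi'}$ and $\alpha_o''=\alpha_o'R^{\pi''}$. The payoff of $o$ is
$$A_o(u,\sigma)=\langle\alpha_o,T^{\pi'}_\sigma T_\sigma^{\pi''}u-u\rangle=\langle\alpha_o,T_\sigma^{\pi'}u-u\rangle+\langle\alpha_o',T_\sigma^{\pi''}u-u\rangle .$$
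We also allow *void* detours, for which $\alpha_o=0$. Each detour has a weight $w_o\ge0$, and $W_j$ is the total weight at $j$.

Define the *value* $V$ and the *masses* $m_j$ as the coefficients of the affine function
$$V+\sum_jm_j\sigma_j=\langle\nu,u_\sigma\rangle+\sum_ow_oA_o(u_\sigma,\sigma). \tag{11}$$
Let $\xi$ solve $\xi=\nu+\xi R^\pi+\sum_ow_o(\alpha_o''-\alpha_o)$. Then for every $u$,
$$V+\sum_jm_j\sigma_j=\langle\nu,u\rangle+\langle\xi,T_\sigma^\pi u-u\rangle+\sum_ow_oA_o(u,\sigma), \tag{12}$$
because the right side does not depend on $u$. Put $C_1=(3C_0^2)^{3\cdot5^d}$.

**Lemma 5.** *There is a constant $\gamma\in(0,\frac13)$ with the following property. Suppose that*
$$\omega_j\le C_1R^\pi(x_j,\cdot),\qquad \tfrac13\le m_j/\bar m_j\le3,\qquad W_j\le3\gamma\bar m_j,\qquad m_i\le2C_0m_j \tag{13}$$
*for all adjacent inner $i,j$. Then*
$$\xi\ge0,\quad \xi(G_j)\ge m_j/2,\quad 1\le m_j\le CMn^2,\quad m_i\le C_0m_j,\quad V\le\langle\nu,u^*\rangle.$$

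*Proof.* By (12), $m_j=\Xi(G_j)$, where $\Xi=\xi+\sum w_o(\alpha_o+\alpha_o')$. Since $|\alpha_o|\le2$, the detours contribute at most $4\sum_{|i-j|\le2}W_i\le C\gamma m_j$ to this mass. So $\xi(G_j)\ge m_j/2$ for small $\gamma$.

Let $W_j'\le W_j$ be the nonvoid weight at $j$. Form $\tilde R$ by subtracting $W_j'\omega_j/\xi(G_j)$ from each row $R^\pi(x,\cdot)$ with $x\in G_j$. By Lemma 2(a), $0\le\tilde R\le R^\pi$ if $18\gamma C_0C_1\le1$. Moreover
$$\xi=\xi\tilde R+\sum_j(1-W_j'/\bar m_j)\delta_{x_j}+\sum_ow_o\alpha_o'' .$$
Hence $\xi\ge0$.

Next, $\Xi=\nu+\xi R^\pi+\sum w_o(\alpha_oR^{\pi'}+\alpha_o'R^{\pi''})$. This gives $m_j\ge1$, and $m_j\ge m_i/C_0$ by Lemma 2(b). Pairing it with $\phi$ and using (7) gives $|\Xi|\le\langle\nu,\phi\rangle\le CMn^2$. For the last claim put $u=u^*$ and $\sigma=0$ in (12). ∎

**Local models.** The algorithm has a parameter $\mu$ with $c/M\le\mu\le n^2$. Put
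$$\varepsilon=1/(72C_0^3),\qquad \tau_j=\varepsilon\mu/\bar m_j,\qquad \eta=n^{-2d-3}.$$
We call $\tau_j$ the *toll* at $j$. Only vectors with $\|\sigma\|\le4n^2$ will occur.

The payoffs at $j$ involve only the cells with $|i-j|\le3$. On these cells $u_\sigma=T^\pi0+\sigma+R^\pi u_\sigma$. By Lemma 3, this function is determined there to high accuracy by $\ell=O(\log^dn)$ numbers, namely the $\sigma_i$ and the $\langle v_a,u_\sigma\rangle$. Pad the lists with zeros so that $\ell$ is the same for all $j$, and divide by a power of $n$. We obtain, cheaply, affine maps $\sigma\mapsto z_j(\sigma)\in\mathbb R^\ell$ and $z\mapsto(u[z],\sigma[z])$ with
$$\|z_j(\sigma)\|\le\eta n^{-2},\qquad \sigma[z_j(\sigma)]=\sigma,\qquad |u[z_j(\sigma)]-u_\sigma|\le\eta/16$$
on these cells. The first map is recomputed whenever $\pi$ changes. The second has coefficients at most $n^C$, and changes only when some $\pi_i$ with $|i-j|\le3$ changes.

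The *slack* $s_o$ of a nonvoid detour is the affine function $\tau_j-A_o(u[z],\sigma[z])$, computed with error at most $\eta/4$ on $\|z\|\le2$. Each $j$ always has $2\ell$ void detours, with slacks $\tau_j(1\pm z_a)$ for the coordinates $z_a$ of $z$. In both cases
$$|s_o(z_j(\sigma))-\tau_j+A_o(u_\sigma,\sigma)|\le\eta. \tag{14}$$

A *probe* at a point $z$ with $\|z\|\le2$ creates a new detour of weight zero that maximizes $A_o(u[z],\sigma[z])$ up to $\eta/4$. It needs at most $2\cdot5^d$ patch solves. The maximal payoff is convex in $z$. So, if $z_j(\sigma)$ lies in the convex hull of points $z^q$ whose probes returned slacks $s^q$, then
$$\Gamma_j(\sigma)\le\tau_j-\min_qs^q(z^q)+\eta. \tag{15}$$

**Bundles and moves.** The weights at $j$ are distributed among $2\ell$ *bundles*, so that $w_o=\sum_qw_{o,q}$ with $w_{o,q}\ge0$ and $q=\pm1,\dots,\pm\ell$. With sufficiently small constants $c$, put
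$$\mu'=\frac{c\mu}{\ell\log n},\qquad \delta=\frac c{\ell^2},\qquad \theta=\frac{\gamma\varepsilon\delta}{8\ell},\qquad t_q=\frac1{\mu'}\sum_ow_{o,q}s_o .$$
Let $Y_j$ be the matrix with rows $\nabla t_q-\nabla t_{-q}$, $q=1,\dots,\ell$. It will always be invertible. Let $a_q$ be the columns of $Y_j^{-1}$, and put $a_{-q}=-a_q$. For an affine function $s$ let $[s]=\max_q\nabla s\cdot a_q$. This seminorm is dual to the norm $|Y_jz|_1$.

A *move* $e$ with coefficient $\zeta_e\ge0$ adds $\zeta_es_e$ to one function $t_q$ at one cell $j$. There are two kinds, each with a *size* $|e|$:

* Increase one weight $w_{o,q}$ by $\mu'\zeta_e$. Then $s_e=s_o$ and $|e|=[s_o]+\tau_j\mu'/\mu$.
* Multiply all weights of bundle $q$ by $1-\zeta_e$. Then $s_e=-t_q$ and $|e|=[t_q]+1$.

Put
$$\chi_e(\sigma)=-s_e\big(z_j(\sigma)-a_q\big)/|e|,\qquad \Sigma=\prod_j\Big[\frac{\mu}{4\bar m_j},\frac{4\mu}{\bar m_j}\Big].$$
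By the minimax theorem, solving $\min_{\sigma\in\Sigma}\max_e\chi_e(\sigma)$ and its dual to accuracy $\delta/4$ yields one of the following.

(I) A point $\sigma\in\Sigma$ with $\chi_e(\sigma)\le\delta$ for all moves $e$.

(II) Coefficients $\zeta_e\ge0$, not all zero, with $\sum\zeta_e|e|\chi_e(\sigma)\ge\frac\delta2\sum\zeta_e|e|$ for all $\sigma\in\Sigma$.

The coefficients of the $\chi_e$ are at most $n^C$. We may round the data to $O(\log n)$ bits and use a polynomial algorithm for linear programming [15]. This is cheap as long as there are at most $K^C$ detours.

Two further operations are needed.

*Restart of $j$.* Recompute the local model and the slacks. Set the void weights to zero and put all other weight into bundle $1$. For $q=1,\dots,\ell$, give weight $\mu'/\tau_j$ in bundle $q$ to one of the void detours with slack $\tau_j(1\pm z_q)$. Then $Y_j$ is triangular, and we choose the signs so that $|\det Y_j|\ge1$.

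*Renewal of $j$.* In each cell $G_i$ with $|i-j|\le2$, apply Lemma 4 to the restrictions of the following pairs: $(\xi,\pi)$, with index $0$, and $(w_o\alpha_o,\pi')$, $(w_o\alpha_o',\pi'')$ for the detours at $j$. Take the result as the new $\pi_i$, and discard the nonvoid detours at $j$. Set $\bar m_j=m_j$ and $\omega_j=R^\pi(x_j,\cdot)$. Restart all inner cells $i$ with $|i-j|\le5$.

Evaluate (12) at the new $u_\sigma$ and use Lemma 4 with $C'$ large. This shows that a renewal changes $V$ and each mass by at most $\eta$.

**Algorithm 2 (coarse-grid correction).** Start with any strategy $\pi$, zero weights, $\bar m_j=m_j$, $\omega_j=R^\pi(x_j,\cdot)$ and $\mu=n^2$. The work done with one value of $\mu$ is a *phase*.

*Step 1.* Renew every inner cell once.

*Step 2.* A cell $j$ becomes *due* when

(i) $W_j\ge\gamma\bar m_j$, or

(ii) $m_j/\bar m_j\notin[\frac12,2]$, or

(iii) $\pi_j$ has been changed $2\cdot5^d$ times since $j$ was renewed.

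Renew the due cells, in the order in which they became due, until none is left.

*Step 3.* Solve the linear program. In case (I) go to Step 4. In case (II) put $y_j=\sum_{e\text{ at }j}\zeta_e|e|$, and let $\Delta_j$ be the modulus of the relative change of $m_j$ caused by the moves. Scale $\zeta$ so that $\max_j\max(y_j,\Delta_j)\in[\theta/2,\theta]$. Make all moves simultaneously and return to Step 2. We call this an *ascent*.

*Step 4.* A cell is *checked* if it has been probed since its last restart, and the sum of its $y_j$ since its last probing is at most $\delta$. If there are unchecked inner cells, probe each of them at the $2\ell$ points $z_j(\sigma)-a_q/2$ and return to Step 3. Otherwise the phase ends.

*Step 5.* If $\mu>c/M$, halve $\mu$ and return to Step 1. Otherwise compute $TT_\sigma u_\sigma$ with error at most $1/4$ and stop.

**Remark 3.** The masses are known only to high accuracy. The algorithm uses them only to set $\bar m_j\ge1$, in test (ii), and to scale $\zeta$. The proof below leaves room for an error of one per cent in each place.

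**Lemma 6.** *Assume that* (13) *has held so far and that case* (I) *occurs. Then at every inner cell $\|a_q\|\le2$ and $\sum_qt_q(z_j(\sigma))\le2\ell$. If $j$ is checked, then $\Gamma_j(\sigma)\le2\tau_j$.*

*Proof.* Put $z=z_j(\sigma)$. Condition (I) for the two kinds of moves gives
$$s_o(z)\ge(1-\delta)[s_o]-\delta\tau_j\mu'/\mu,\qquad t_q(z)\le\nabla t_q\cdot a_q+\delta([t_q]+1). \tag{16}$$
For the void detours the first inequality yields $\|a_q\|\le2$. It also yields
$$t(z)\ge(1-\delta)[t]-\delta \tag{17}$$
for every $t=\frac1{\mu'}\sum\tilde w_os_o$ with $\tilde w_o\ge0$ and $\sum\tilde w_o\le\mu/\tau_j$. By (13) this covers each $t_q$. Since $\sum_q\nabla t_q\cdot a_q=\ell$, we obtain from (16) and (17)
$$\sum_q[t_q]\le2\ell,\qquad \sum_qt_q(z)\le2\ell,\qquad \big|t_q(z)-[t_q]\big|\le3\ell\delta. \tag{18}$$

Now let $j$ be checked. Let unprimed symbols refer to its last probing and primed symbols to the present. Case (I) occurred at both times.

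An ascent replaces $Y_j$ by $(I+X)Y_j$, where the absolute column sums of $X$ are at most $y_j$. So $[\cdot]$ and $[\cdot]'$ agree within factors $1\pm2\delta$, and $[t_q'-t_q]\le2\delta$. Also $t_q'=\vartheta t_q+t$, where $1-\delta\le\vartheta\le1$ and $t$ is as in (17).

At the present time, (17) applies both to the old function $t_q$ and to $t$. With (18) this gives
$$t_q(z')\ge[t_q]-C\ell\delta,\qquad \vartheta\,t_q(z')\le t_q'(z')+\delta\le[t_q]+C\ell\delta .$$
Using (18) at the earlier time, we conclude that
$$|Y_j(z'-z)|_1\le\sum_q|t_q(z')-t_q(z)|\le C\ell^2\delta\le\tfrac18 .$$
So $z'$ lies in the convex hull of the probed points $z^q=z-a_q/2$. The detours found there satisfy (16) at the present time. Hence
$$s^q(z^q)\ge s^q(z')-\tfrac58[s^q]\ge-\delta\tau_j .$$
Lemma 5 gives $\tau_j\ge cn^{-2d-2}$, so (15) completes the proof. ∎

**Theorem 2.** *In the setting of §3, Algorithm 2 returns a vector within $1/2$ of $u^*$. It uses at most $M\log^Cn$ patch solves, and the rest of its work is cheap.*

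*Proof.* **1. Condition (13) always holds.** It holds initially: with zero weights $\xi\ge0$, and the mass estimates in the proof of Lemma 5 apply. We proceed by induction on the operations.

While a cell waits for renewal in Step 1 or Step 2, every other cell is renewed at most once. So $\pi_j$ changes at most $3\cdot5^d$ times between renewals of $j$. By Lemma 5, each change satisfies the last hypothesis of Lemma 4. This gives the first inequality in (13).

No cell is due before an ascent. An ascent changes the masses by factors within $1\pm\theta$, and a renewal changes them by at most $\eta$. This gives the second inequality. It also gives the fourth, since Lemma 5 restores $m_i\le C_0m_j$ after every operation.

By the definition of the sizes, the changes of the weights at $j$ in an ascent have total modulus at most
$$\mu y_j/\tau_j\le\gamma\bar m_j. \tag{19}$$
The weights stay nonnegative because $y_j<1$. A restart leaves void weight $\ell\mu'/\tau_j\le\gamma\bar m_j/2$. This gives the third inequality.

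**2. The end of a phase.** Write $u=u_\sigma$ and $U=T_\sigma u$, so that $u\le U\le T_\sigma U$. All inner cells are checked. By (9) and Lemma 6,
$$TU-Tu\le C_0^2\,\Gamma_j(\sigma)\le2C_0^2\tau_j\quad\text{on every cell $G_i$ adjacent to }j .$$
If $i$ is inner, then $\bar m_i\le9C_0\bar m_j$, so the right side is at most $\mu/(4\bar m_i)\le\sigma_i$. In every case it is at most $\mu$. Thus $TU\le U$ on the inner cells and $TU\le U+\mu$ on the others.

By Lemma 2(b), $\bar U=U+C_0\mu$ satisfies $T\bar U\le\bar U$. Hence $u^*\le T\bar U\le\bar U$, by (7).

The point mass in $\alpha_j$ gives $(U-u)(x_j)\le\bar m_j\Gamma_j(\sigma)\le\mu$. By (14) and Lemma 6,
$$-\sum_{o\text{ at }j}w_oA_o(u,\sigma)\le2\ell\mu'\le\mu .$$
Also $m_j\sigma_j\le12\mu$. So (11) gives $\langle\nu,u\rangle\le V+13M\mu$, and therefore
$$V\le\langle\nu,u^*\rangle\le\langle\nu,\bar U\rangle\le V+CM\mu. \tag{20}$$

Put $\psi=T\bar U-u^*\ge0$. For some $R$ we have $R\psi=T^2\bar U-u^*\le\psi$. So (9) and (20) give
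$$\|\psi\|\le C_0^2\max_j\psi(x_j)\le CM\mu .$$
Hence $\|TU-u^*\|\le CM\mu$. This is at most $1/4$ in the last phase.

**3. The potential.** Within a phase, consider
$$\Phi=V+\mu\sum_j\log m_j-\sum_j\tau_jW_j+\mu'\sum_j\log|\det Y_j| .$$
The entries of $Y_j$ are at most $n^C$. So Lemma 5 gives $\Phi\le\langle\nu,u^*\rangle+CM\mu\log n$ at all times.

Let $\Phi_0$ be the value after Step 1. Then
$$\Phi_0\ge V-M\mu\ge\langle\nu,u^*\rangle-CM\mu .$$
The last inequality follows from (20) for the preceding phase, and from $\|u_0\|\le Cn^2$ in the first phase. Thus
$$\Phi-\Phi_0\le CM\mu\log n. \tag{21}$$

Consider an ascent, and denote increments by dots. By (11), for every $\sigma$,
$$\dot V=\sum_o\dot w_oA_o(u_\sigma,\sigma)-\sum_j\dot m_j\sigma_j .$$
The matrix $X$ from the proof of Lemma 6 has eigenvalues of modulus at most $y_j$. Its trace is $\sum_{e\text{ at }j}\zeta_e\nabla s_e\cdot a_q$, where $q$ is the bundle of $e$. So $Y_j$ stays invertible, and $\log|\det(I+X)|\ge\operatorname{tr}X-\ell y_j^2$. With (14) and (19) we get
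$$\dot\Phi\ge\sum_j\Big[\Big(\frac\mu{m_j}-\sigma_j\Big)\dot m_j-\mu\Delta_j^2-\mu'\ell y_j^2-\frac{\eta\mu y_j}{\tau_j}\Big]+\mu'\sum_e\zeta_e|e|\chi_e(\sigma).$$
Choose $\sigma_j=(\mu/m_j)(1-\frac14\operatorname{sign}\dot m_j)$. This point lies in $\Sigma$ by (13), so (II) applies. Since $\tau_j\ge cn^{-2d-2}$, we have $\eta\mu/\tau_j\le\mu'\delta/4$ for large $n$. Hence
$$\dot\Phi\ge\frac\mu8\sum_j\Delta_j+\frac{\mu'\delta}8\sum_jy_j. \tag{22}$$

A renewal, together with its at most $11^d$ restarts, lowers $\Phi$ by at most $C\mu'\ell\log n$. Against this loss, every weight that it removes raises $\Phi$ through the toll term. If a cell becomes due by (i), all its weight has been removed by the end of its renewal. That contributes at least $\tau_j\gamma\bar m_j=\gamma\varepsilon\mu$.

**4. Counting.** Up to any moment of a phase, let $n_1,n_2,n_3$ count the renewals caused by (i), (ii), (iii). Let $\Delta$ and $y$ be the sums of the $\Delta_j$ and of the $y_j$ over all cells and all ascents.

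Each renewal changes at most $5^d$ of the $\pi_i$. So $2n_3\le M+n_1+n_2+n_3$.

A renewal of type (ii) requires relative changes of $m_j$ totalling at least $1/3$. So $n_2\le3\Delta+3M\eta(M+n_1+n_2+n_3)$.

Together these give $n_1+n_2+n_3\le C(M+n_1+\Delta)$. If the constant in $\mu'$ is small enough, part 3 now yields
$$\Phi-\Phi_0\ge c\mu(n_1+\Delta)+\mu'\delta y/8-M\mu .$$
By (21), a phase has at most $CM\log n$ renewals and restarts, and $y\le CM\ell^3\log^2n$.

Each ascent adds at least $\theta/2$ to $\Delta+y$. A cell is probed again only after a restart, or after its $y_j$ have accumulated more than $\delta$. So a phase contains at most $M\log^Cn$ ascents, probes, detours and linear programs. There are $O(\log n)$ phases, and the final output needs $CM$ further patch solves. Since $M\log^Cn\le K^C$, the remaining work is cheap. ∎

*Proof of Lemma 1.* Use Algorithm 2 recursively for the patch solves, with the same $n$ and $K$ on all levels. Each patch is an admissible box with at most $(3H)^d$ points, and $MH^d\le|\Omega|$. By Theorem 2, the total size of all subproblems grows by a factor of at most $\log^Cn$ from one level to the next.

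The side lengths shrink by a factor of at least $K/3$, so there are at most $1+\log n/\log(K/3)$ levels. The accumulated modifications of $F_x$ add a factor $O(\log n)$ to the cost of an evaluation. The expected cost is therefore at most
$$|\Omega|\,K^C(\log n)^{C\log n/\log K}\le|\Omega|\,K^{C'}. \qquad∎$$

## §5. A Concrete Problem

On $(0,1)^d$, with prescribed exterior values, consider the Hamilton–Jacobi–Bellman equation
$$\max_a\big\{\operatorname{tr}(A^a(x)D^2u)+\beta^a(x)\cdot\nabla u-c^a(x)u+g^a(x)\big\}=\varphi(x,u). \tag{23}$$
Assume that the number of controls is bounded, and that the symmetric matrices $A^a$ have their eigenvalues in a fixed interval $[\lambda_0,\Lambda_0]$ with $\lambda_0>0$. Assume also that $\beta^a$, $g^a$ and $c^a\ge0$ are bounded, and that $\varphi$ is isotone and uniformly Lipschitz in $u$.

Apply the theorem of Motzkin and Wasow [16] to $A^a-\frac12\lambda_0I$. It gives a stencil $E$, depending only on $d$ and $\Lambda_0/\lambda_0$, such that
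$$A^a(x)=\sum_{y\in E}k^a_y(x)\,yy^T,\qquad k^a_y\ge0,\qquad k_y^a\ge\lambda_0/4\ \text{ for the unit vectors}.$$
With $h=1/(n+1)$, use central second differences in the directions $y$ and upwind first differences. After multiplication by a small constant times $h^2$, the scheme has the form (1) and satisfies (A1), (A2).

By Theorem 1, an enclosure of the discrete solution of width $e_0$ is therefore reduced monotonically to width $\epsilon\le e_0/2$ in $N^{1+o(1)}\log(e_0/\epsilon)$ expected operations.

**Remark 4.** Infinitely many controls are allowed if the pointwise maximum in the scheme and a maximizer can be found at bounded cost. The two model problems of [1, §5] are the case of a single control, once $e^u$ and $u^3$ are continued linearly outside a fixed interval containing the discrete solutions.

## References

[1] J. Zou, A new fast solver—monotone MG method (MMG), *J. Comput. Math.*, **5** (1987).

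[2] R. L. Voller, A monotone including multigrid-method, *Computing*, doi:10.1007/BF02238805.

[3] R. H. W. Hoppe, Multi-grid methods for Hamilton–Jacobi–Bellman equations, *Numer. Math.*, **49** (1986), 239–254.

[4] D. Han, J. W. L. Wan, Multigrid methods for second order Hamilton–Jacobi–Bellman and Hamilton–Jacobi–Bellman–Isaacs equations, *SIAM J. Sci. Comput.*, **35** (2013), S323–S344.

[5] I. Smears, E. Süli, Discontinuous Galerkin finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients, *SIAM J. Numer. Anal.*, **52** (2014), 993–1016.

[6] L. Chen, R. Peng, D. Wang, $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629.

[7] Y. T. Lee, A. Sidford, Path finding methods for linear programming, *Proc. FOCS*, 2014, 424–433.

[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, *Proc. NeurIPS*, 2022.

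[9] H.-J. Kuo, N. S. Trudinger, Linear elliptic difference inequalities with random coefficients, *Math. Comp.*, **55** (1990), 37–53.

[10] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, *Proc. STOC*, 2017; arXiv:1611.00755.

[11] L. Caffarelli, E. Fabes, S. Mortola, S. Salsa, Boundary behavior of nonnegative solutions of elliptic operators in divergence form, *Indiana Univ. Math. J.*, **30** (1981), 621–640.

[12] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, *Numer. Math.*, **95** (2003), 1–28.

[13] C. Foias, R. Temam, Determination of the solutions of the Navier–Stokes equations by a set of nodal values, *Math. Comp.*, **43** (1984), 117–133.

[14] C. Derman, R. E. Strauch, A note on memoryless rules for controlling sequential control processes, *Ann. Math. Statist.*, **37** (1966), 276–278.

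[15] L. G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Math. Dokl.*, **20** (1979), 191–194.

[16] T. S. Motzkin, W. Wasow, On the approximation of linear elliptic differential equations by difference equations with positive coefficients, *J. Math. and Phys.*, **31** (1953), 253–259.
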